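# A Necessary and Sufficient Condition for Haber's Monte-Carlo Error Formula

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In 1967 Haber [2] combined the stratified sampling of his paper [1] with the antithetic variates of Hammersley and Morton [4]. Let $G=(0,1)^s$ and $N=K^s$, and call the $N$ cubes $(k+G)/K$, $k\in\{0,\dots,K-1\}^s$, the *$K$-cells*. Let $c_A$ be the center of the cell $A$, and let the points $x_A$ be independent and uniformly distributed in their cells. Haber's estimate of $I=\int_G f$ is

$$J_2=\frac1N\sum_A\frac{f(x_A)+f(2c_A-x_A)}2 .\tag{1}$$

His main theorem says that if $f$ has continuous second derivatives on the closed cube, then the standard deviation of (1) is

$$\sigma_N(f)=(d_2(f)+o(1))\,N^{-1/2-2/s},\tag{2}$$

$$d_2(f)^2=\frac1{288}\sum_{i\ne j}\int_G(\partial_i\partial_jf)^2+\frac1{720}\sum_i\int_G(\partial_i^2f)^2 .\tag{3}$$

A numerical example led him to suggest that the hypothesis could be weakened. In this paper we determine all the square-integrable functions for which the rate in (2) holds. Throughout, $K$ tends to infinity through *all* the positive integers.

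The natural guess, the Sobolev space $H^2(G)$, is wrong. The cube has $s^2$ hyperplanes of symmetry,

$$x^i=\tfrac12,\qquad x^i=x^j,\qquad x^i+x^j=1\qquad(i<j),$$

which we call *mirrors*. For a mirror $S$, let $\chi_S$ equal $1$ on one side of $S$ and $-1$ on the other. Theorem 1 states that $\sigma_N(f)=O(N^{-1/2-2/s})$ if and only if

$$f=g+\sum_S a_S\chi_S,\qquad g\in H^2(G),\quad a_S\text{ constant},\tag{4}$$

and that (2) then holds with the constant $d_2(g)$. Theorem 2 describes in the same way the integrands with rate $N^{-1/2-\alpha/s}$, for $0<\alpha<2$, $\alpha\neq3/2$. Both rest on Theorem 3, which characterizes every power rate for stochastic quadrature formulas of any order, under a smoothness and a nondegeneracy assumption on the formula. Theorem 4 shows that Haber's error estimate gives asymptotically exact confidence intervals for all functions (4) with $d_2(g)>0$.

The work since [2] that is known to me derives rates from smoothness. Haber [3] extended (2) to formulas of higher degree. Chopin and Gerber [5] constructed estimators of every order, with a variance formula and a central limit theorem for $C^r$ integrands. Owen [6] combined local antithetic sampling with scrambled nets. Optimal worst-case rates on Sobolev classes are also known; see [7], [8] and their references. None of these results says what a given rate implies about an individual integrand.

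The closest converse theorems I know are those of Brass [9] and of Rahman and Schmeisser [10] for the deterministic trapezoidal rule, where the odd part of the integrand must be excluded or controlled by hypothesis. Brudnyi [11] characterized smoothness by local polynomial approximation, and Bourgain, Brezis and Mironescu [12] characterized Sobolev spaces by limits of averaged differences. Our statements are modeled on theirs, but the quantities they use control the whole local oscillation of $f$. The variance of (1) ignores, in each cell, every function that is odd about the center. The main task is to show that different values of $K$ make up for this, except along the mirrors.

**2. Error Analysis.** For points, $|x|$ is the maximum norm. We write $B(x,\rho)$ for the open cube with center $x$ and side $2\rho$, and $G(x,\rho)=G\cap B(x,\rho)$. The norm of $L^2(U)$ is $\|\cdot\|_U$, and $U$ is omitted when $U=G$. We put $|g|_r^2=\sum\|\partial_{i_1}\cdots\partial_{i_r}g\|^2$, summed over all $i_1,\dots,i_r$. The letters $C$ and $c$ denote positive constants that do not depend on the scales or positions involved.

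Let $\tau(f)$ be the variance of (1) when $K=1$. For the cell $A=(k+G)/K$ put $f^A(x)=f((k+x)/K)$. For $U\subset G$ set

$$V_K(f,U)=K^{-s}\sum_{A\subset U}\tau(f^A),\qquad V_K(f)=V_K(f,G)=N\sigma_N(f)^2,\tag{5}$$

the sum being over $K$-cells. Then $V_K(\cdot,U)^{1/2}$ is a seminorm bounded by $C\|\cdot\|_U$, and $V_K(f,U)$ is superadditive in $U$. The relation

$$\sigma_N(f)=O(N^{-1/2-\alpha/s})\tag{6}$$

means that $V_K(f)=O(K^{-2\alpha})$. We denote by $\mathcal N$ the space of $f\in L^2(G)$ with $V_K(f)=0$ for every $K\geq1$. If $f\in\mathcal N$, then $f^A\in\mathcal N$ for every cell $A$.

THEOREM 1. *For $f\in L^2(G)$, the estimate $J_2$ satisfies $\sigma_N(f)=O(N^{-1/2-2/s})$ if and only if $f$ has the form (4). In that case*

$$\lim_{K\to\infty} N^{1/2+2/s}\sigma_N(f)=d_2(g),\qquad \sup_K N^{1/2+2/s}\sigma_N(f)\le2d_2(g).\tag{7}$$

*In particular, if $\sigma_N(f)=o(N^{-1/2-2/s})$, then $g$ is affine and $\sigma_N(f)=0$ for all $K$.*

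For $0<\alpha\le2$, let $\Lambda^\alpha$ be the class of $g\in L^2(G)$ for which $g(x+t)-2g(x)+g(x-t)$ has $L^2$ norm $O(|t|^\alpha)$ on the set where it is defined. Then $\Lambda^2=H^2(G)$, and for $\alpha<2$ the class is the Nikolskii space $B^\alpha_{2,\infty}(G)$.

THEOREM 2. *Let $f\in L^2(G)$, $0<\alpha<2$ and $\alpha\ne3/2$. The estimate $J_2$ satisfies (6) if and only if*

$$f=g+\sum_S g_S\chi_S,\qquad g\in\Lambda^\alpha,\tag{8}$$

*where the $g_S$ belong to $\Lambda^\alpha$ if $\alpha<3/2$, and are constants if $\alpha>3/2$.*

We prove sufficiency and (7) here, and necessity in Section 4. By a theorem of Johnen and Scherer [13], $g\in\Lambda^\alpha$ if and only if $\inf_{u\in H^2}(\|g-u\|+h^2|u|_2)=O(h^\alpha)$. For $\alpha<2$, telescoping and the inequality $h|u|_1\le C(\|u\|+h^2|u|_2)$, $h\leq1$, turn this into the equivalent condition

$$g=\sum_{j\ge0}u_j,\qquad\|u_j\|+h_j|u_j|_1+h_j^2|u_j|_2\le Ch_j^\alpha,\qquad h_j=2^{-j}.\tag{9}$$

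*Proof of sufficiency.* Write a rational hyperplane as $m\cdot x=b$, with $m$ a primitive integer vector, and let $\mu=\sum|m^i|$. For a $K$-cell $A$ we have

$$\xi_A:=K(m\cdot c_A-b)\in\mathbb Z+\mu/2-Kb,\tag{10}$$

and the hyperplane meets $A$ exactly when $|\xi_A|<\mu/2$. Among the hyperplanes meeting $G$, the mirrors are those with $\mu=1$, $2b\in\mathbb Z$, or with $\mu=2$, $b\in\mathbb Z$. In both cases $|\xi_A|<\mu/2$ forces $\xi_A=0$. So a mirror passes through the center of every cell that it meets, and $\chi_S\in\mathcal N$.

For a function (4) we therefore have $V_K(f)=V_K(g)$. Let $v$ be the even part of $g$ about the center of $G$. Its cosine series contains only the products $\prod\cos\pi k^ix^i$ with $\sum k^i$ even, so $\tau(g)\le|v|_1^2/(2\pi^2)$. Each $\partial_iv$ is odd and has mean zero, so $|v|_1^2\le|v|_2^2/\pi^2\le|g|_2^2/\pi^2$. Applying this in every cell gives

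$$K^4V_K(g)\le\frac{|g|_2^2}{2\pi^4}\le\frac{720}{2\pi^4}\,d_2(g)^2\le4d_2(g)^2 .$$

The seminorms $K^2V_K^{1/2}$ are thus uniformly bounded on $H^2(G)$. By (2) they converge to $d_2$ on a dense subset, and hence everywhere. This proves (7).

Now let $u_j$ be as in (9), and put $h=1/K$. We claim that

$$V_K(u_j)^{1/2}\le Ch_j^\alpha\min(1,h/h_j)^2,\qquad V_K(u_j\chi_S)^{1/2}\le Ch_j^\alpha\min(1,h/h_j)^{3/2}.\tag{11}$$

It remains only to treat, for $h<h_j$, the cells that $S$ meets. Let $Z$ be their union. On each of them subtract $\chi_S$ times the mean of $u_j$. By Poincaré's inequality they contribute at most $Ch^2\|\nabla u_j\|_Z^2$ to $V_K(u_j\chi_S)$. Lines in a coordinate direction transversal to $S$ meet $Z$ in length at most $Ch$. On each such line we use $\sup v^2\le C(h_j^{-1}\int_0^1v^2+h_j\int_0^1v'^2)$, and obtain $\|\nabla u_j\|_Z^2\le Chh_j^{2\alpha-3}$. This proves (11).

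Summed over $j$, the first bound in (11) is $O(h^\alpha)$ for $\alpha<2$, and the second is $O(h^\alpha)$ for $\alpha<3/2$. So (8) implies (6). ∎

**3. Related Methods.** The central part of the converse applies to stochastic quadrature formulas of the kind introduced in [3]. Let $u$ be uniformly distributed on a bounded open set $\mathcal U$ in a Euclidean space, and let

$$Q(f)=\sum_{i=1}^n\gamma_i(u)f(X_i(u)).\tag{12}$$

We now write $\tau(f)$ for the variance of $Q(f)$, and $\Pi$ for the polynomials of degree less than $r$, where $r\ge1$. We call $Q$ a *regular formula of order $r$* if it has the following three properties.

(i) The $\gamma_i$ and the maps $X_i:\mathcal U\to G$ are $C^\infty$, the $\gamma_i$ are bounded, and each $X_i(u)$ has a bounded density.

(ii) $\mathbf EQ(f)=\int_Gf$ for all $f\in L^2(G)$.

(iii) $\tau(p)=0$ for $p\in\Pi$, and $\tau(p)>0$ for every polynomial $p$ of degree exactly $r$.

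The set $\mathcal U$ need not be connected, so piecewise smooth formulas are included. By (i), $\tau(f)\le C\|f\|^2$. The stratified estimate is $J=N^{-1}\sum_AQ_A(f^A)$, where the $Q_A$ are independent copies of $Q$. We define $\sigma_N$, $V_K$ and $\mathcal N$ for $J$ as before.

The estimate of [1] has order 1, and $J_2$ has order 2. An example of order $r$, of the type considered in [4], is

$$Q(f)=\sum_{n=1}^rc_n\,n^{-s}\sum_{k\in\{0,\dots,n-1\}^s}f\Big(\frac{k+u}n\Big),\qquad\sum_nc_nn^{-l}=\delta_{l0}\quad(0\le l<r),$$

with $\mathcal U=G$. Here (iii) follows from the Euler–Maclaurin formula, since $\sum c_nn^{-r}\ne0$.

Let $e(f,U)$ and $e_{\mathcal N}(f,U)$ be the distances in $L^2(U)$ from $f$ to $\Pi$ and to $\mathcal N$. Put

$$\omega(f,h)^2=h^{-s}\int_Ge_{\mathcal N}(f,G(x,h))^2\,dx,\qquad d(g)^2=\int_G\tau(T_xg)\,dx,\tag{13}$$

where $T_xg$ is the polynomial $y\mapsto\sum\partial^\kappa g(x)y^\kappa/\kappa!$, summed over the multi-indices $\kappa$ of order $r$. For $J_2$ we have $d=d_2$.

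THEOREM 3. *Let $Q$ be a regular formula of order $r$, and let $f\in L^2(G)$.*

*(a) Finitely many rational hyperplanes, depending only on $Q$, cut $G$ into chambers on each of which every member of $\mathcal N$ is a polynomial in $\Pi$. In particular, $\mathcal N$ has finite dimension.*

*(b) For every $\alpha>0$, (6) holds if and only if $\omega(f,h)=O(h^\alpha)$ as $h\to0$.*

*(c) If $f-g\in\mathcal N$ for some $g\in H^r(G)$, then $\sigma_N(f)=(d(g)+o(1))N^{-1/2-r/s}$. Conversely, if $\sigma_N(f)=O(N^{-1/2-r/s})$, then $f$ is in $H^r$ on every chamber, and is in $H^r(G)$ if $\mathcal N=\Pi$.*

The proof uses five lemmas, whose constants do not depend on $f$. We first extract from $\tau$ a few linear functionals that it controls.

LEMMA 1. *For each multi-index $\kappa$ of order $r$ there is $\psi_\kappa\in C_c^\infty(G)$ such that*

$$\Big|\int f\psi_\kappa\Big|^2\le C\tau(f),\qquad\int x^{\kappa'}\psi_\kappa=\delta_{\kappa\kappa'}\quad\text{for all }\kappa'\text{ of order at most }r.\tag{14}$$

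*Proof.* By Sard's theorem and (i), the open set $\mathcal U'$ on which all the $X_i$ are submersions has full measure. Let $\varphi\in C_c^\infty(\mathcal U')$ have mean zero. Using a partition of unity and local coordinates in which $X_i$ is a projection, we find $\mathbf E(\varphi Q(f))=\int f\psi$ with $\psi\in C_c^\infty(G)$. By the Schwarz inequality, $|\int f\psi|^2\le\tau(f)\,\mathbf E\varphi^2$.

These functions $\psi$ form a linear space orthogonal to $\Pi$. If a polynomial $p$ of degree $r$ were orthogonal to all of them, $Q(p)$ would be almost surely constant, contrary to (iii). So they induce every linear functional on the homogeneous polynomials of degree $r$. ∎

The next lemma is a form of Weyl's equidistribution argument.

LEMMA 2. *For $0<\varepsilon<1/2$ there is an integer $q\ge2$ with the following property. Suppose that $M>0$, $y\in\mathbb R^s$, and $\operatorname{dist}(m\cdot y,\mathbb Z)\ge q/M$ for all $m\in\mathbb Z^s$ with $0<|m|\le q$. Then $\operatorname{dist}(Ky,\mathbb Z^s)\le\varepsilon$ for at least $M/q$ integers $K\in[M,(1+\varepsilon)M]$.*

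*Proof.* Choose a real trigonometric polynomial $\sum t_me^{2\pi im\cdot x}$ with $t_0>0$ that lies below the indicator function of $\{\operatorname{dist}(x,\mathbb Z^s)\le\varepsilon\}$. Let $q$ exceed its degree and $1/\varepsilon$. The hypothesis implies $M\ge2q$, so the interval contains at least $\varepsilon M/2$ integers. Sum the polynomial over the points $Ky$. Each geometric sum with $m\ne0$ has modulus at most $M/(2q)$. The number sought is therefore at least $t_0\varepsilon M/2-M\sum_{m\neq0}|t_m|/(2q)$, which exceeds $M/q$ if $q$ is large. ∎

Given $q$, let $\mathcal A$ be the finite family of hyperplanes $m\cdot x=b$ that meet $\overline G$, where $m\in\mathbb Z^s$, $0<|m|\le q$ and $b\in\mathbb Z$. It includes the hyperplanes of the faces of $G$. The *chambers* are the open convex pieces into which $\mathcal A$ cuts $G$. Put $\lambda=2q+1$, and let $\lambda B$ denote the cube $B$ enlarged $\lambda$ times about its center.

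LEMMA 3. *The integer $q$ can be chosen so that, for every cube $B$ of side $h$ with $\lambda B$ contained in a chamber,*

$$e(f,B)^2\le C\sum_{K\ge1/h}\frac{V_K(f,B)}K .$$

*Proof.* Let $P_j$ be the orthogonal projection of $L^2(G)$ onto the functions that belong to $\Pi$ on each $2^j$-cell, and let $\Delta_j=P_{j+1}-P_j$. This is Alpert's multiwavelet decomposition [14]. Let $Y$ be the space with norm

$$\|v\|_Y^2=\|P_0v\|^2+\sum_{j\ge0}2^{j/2}\|\Delta_jv\|^2 .$$

For smooth $v$, comparison with the cell means and the Poincaré inequality in $L^1$ give

$$\|\Delta_jv\|^2\le C2^{-j}\|v\|_{L^\infty}\|\nabla v\|_{L^1}.\tag{15}$$

In particular $\|v\|_Y\le C\|v\|_{C^1}$.

Call $\psi_\kappa((x-y)/t)$ an *atom* if $t>0$ and $y+t\overline G\subset G$. We claim that every $w$ in the range of $\Delta_0$ lies in the closed span of the atoms in $Y$. Multiply $w$ by smooth cutoffs that vanish near the faces of the 2-cells. This gives $v_n\in C_c^\infty(G)$ with $v_n\to w$ in $L^2$ and with $\|v_n\|_{L^\infty}$ and $\|\nabla v_n\|_{L^1}$ bounded. By (15) and dominated convergence, $v_n\to w$ in $Y$.

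Suppose that $T\in Y^*$ annihilates the atoms. It defines a distribution on $G$. A mollification $T_\delta$ annihilates the atoms whose cubes stay farther than $\delta$ from the boundary. By (14) and Taylor's theorem, at such points $y$,

$$0=\lim_{t\to0}t^{-s-r}\int T_\delta(x)\psi_\kappa\Big(\frac{x-y}t\Big)dx=\frac{\partial^\kappa T_\delta(y)}{\kappa!}.$$

So $T$ is given on $C_c^\infty(G)$ by some $p\in\Pi$, and $T(w)=\lim\int pv_n=\int pw=0$. The claim follows from the Hahn–Banach theorem.

Let $w_1,\dots,w_l$ be an orthonormal basis of the range of $\Delta_0$, and put $\eta^2=1/(16l)$. Approximate each $w_i$ in $Y$, with error less than $\eta$, by a finite linear combination of atoms. Atoms depend continuously on their parameters. So there is $\varepsilon\in(0,1/2)$ such that, when each pair $(y,t)$ used is replaced by any $(y',t')$ within $\varepsilon$ of it, we still have atoms and the errors stay below $\eta$. We take $q$ from Lemma 2 for this $\varepsilon$.

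Write $B=b+hG$ and $F(x)=f(b+hx)$. With $L=2/\min t$, put

$$\Sigma(B)=\sum_{1/h\le K\le L/h}V_K(f,B)/K .$$

For each pair $(y,t)$ let $M=1/(th)$ and $\tilde y=b+hy$. The cube $B(\tilde y,qh)$ lies in a chamber, so $\operatorname{dist}(m\cdot\tilde y,\mathbb Z)\ge qh\ge q/M$ for $0<|m|\le q$. By Lemma 2, for at least $M/q$ values $K\in[M,(1+\varepsilon)M]$ there is a $K$-cell

$$A=b+h(y'+t'G)\subset B,\qquad t'=1/(Kh),\qquad|y'-y|\le\varepsilon,\quad|t'-t|\le\varepsilon .$$

For one of these values, $V_K(f,B)\le2q\Sigma(B)$. For that value, (14) gives

$$\Big|\int F(x)\psi_\kappa\Big(\frac{x-y'}{t'}\Big)dx\Big|^2\le Ct'^{2s}\tau(f^A)\le Ch^{-s}\Sigma(B).$$

Each $w_i$ is a fixed combination of these perturbed atoms plus a remainder $v$ with $P_0v=0$ and $\|v\|_Y\le\eta$. Since $|\int Fv|^2\le\eta^2\sum_j2^{-j/2}\|\Delta_jF\|^2$, we obtain

$$\|\Delta_0F\|^2\le Ch^{-s}\Sigma(B)+\frac18\sum_{j\ge0}2^{-j/2}\|\Delta_jF\|^2 .$$

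The $2^{is}$ dyadic subcubes of $B$ of side $2^{-i}h$ also satisfy the hypothesis of the lemma. Applying the last inequality to each of them and averaging, we get

$$\|\Delta_iF\|^2\le Ch^{-s}\sum_{2^i/h\le K\le2^iL/h}\frac{V_K(f,B)}K+\frac18\sum_{j\ge0}2^{-j/2}\|\Delta_{i+j}F\|^2 .\tag{16}$$

Now sum over $i\geq0$. The left sides add up to the finite number $h^{-s}e(f,B)^2$. The last terms add up to at most half of that, because $\sum2^{-j/2}<4$. Each $K$ occurs for boundedly many $i$, and the lemma follows. ∎

From now on $q$ is fixed. We also fix $\beta>0$ and put

$$W(U,h)=\sum_{K\ge1/h}(Kh)^\beta\,\frac{V_K(f,U)}K ,\tag{17}$$

which is nondecreasing in both $U$ and $h$. A telescoping argument of Marchaud's type carries Lemma 3 up to the boundary of a chamber.

LEMMA 4. *Let $\Omega_0\subset B(0,1)$ be open and convex. If $\Omega=z+\rho\Omega_0$ lies in a chamber, then $e(f,\Omega)^2\le CW(\Omega,\rho)$, where $C$ may depend on $\Omega_0$.*

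*Proof.* To simplify the notation, move the origin so that $B(0,c\rho)\subset\Omega\subset B(0,2\rho)$, where $c\le1$ depends only on $\Omega_0$. Let $\delta=c/(\lambda(2r+2))$ and $\theta=1-\delta$. For $j\geq1$ define

$$\sum_{i=0}^{r-1}c_i\zeta^i=\prod_{k=1}^{r-1}\frac{\zeta-\theta^k}{1-\theta^k},\qquad R_jf(x)=\sum_{i=0}^{r-1}c_if\big((1-\theta^{j+i})x\big).$$

Then $R_jf\to f$ in $L^2(\Omega)$. Also $R_jp=p$ for $p\in\Pi$, because $p((1-t)x)$ is a polynomial in $t$ of degree less than $r$.

Cut $\Omega$ into pieces $O$ by a grid of mesh $\delta\theta^j\rho$. Choose $x_O\in O$, and let

$$B_O=B\big((1-\theta^j)x_O,\ (2r+2)\delta\theta^j\rho\big).$$

This cube contains $(1-\theta^{j+i})O$ for $0\le i\le r$, and its side is at most $\theta^j\rho$. By convexity $\lambda B_O\subset\Omega$. Since $1-\theta^j\ge\delta$, the $B_O$ have bounded overlap. As $R_{j+1}-R_j$ annihilates $\Pi$, Lemma 3 gives

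$$\|R_{j+1}f-R_jf\|_\Omega^2\le C\sum_Oe(f,B_O)^2\le C\sum_{K\ge\theta^{-j}/\rho}\frac{V_K(f,\Omega)}K .\tag{18}$$

The function $R_1f$ involves only values of $f$ in $B(0,(2r+2)\delta\rho)$. Hence $e(R_1f,\Omega)^2$ is likewise bounded by the right side of (18) with $j=0$. Add the square roots of these estimates and apply the Schwarz inequality with weights $\theta^{\beta j}$. The result follows, since $\sum_{\theta^{-j}\le K\rho}\theta^{-\beta j}\le C(K\rho)^\beta$. ∎

It remains to join the chambers. Call $B(z,\rho)$ *conical* if $\rho\le1$, the cube meets $G$, and every hyperplane of $\mathcal A$ that meets it passes through $z$.

LEMMA 5. *If $B(z,\rho)$ is conical and $U=G(z,\rho)$, then $e_{\mathcal N}(f,U)^2\le CW(U,\rho)$.*

*Proof.* Let $\mathcal A_z$ be the family of hyperplanes of $\mathcal A$ through $z$, and let $R$ be their intersection ($R=\mathbb R^s$ if there are none). There are finitely many possible families, so constants may depend on $\mathcal A_z$. The family cuts $\mathbb R^s$ into open cones. Let $\mathcal P_z$ be the space of functions on $G$ that belong to $\Pi$ on each cone, and let $\mathcal N_z=\mathcal N\cap\mathcal P_z$.

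The intersection of a cone with $B(z,\rho)$ either misses $G$ or lies in a chamber, and it has one of finitely many shapes. By Lemma 4 there is $p\in\mathcal P_z$ with

$$\|f-p\|_U^2\le CW(U,\rho).\tag{19}$$

Since $\mathcal P_z$ has finite dimension, there is an $L$ such that $\sum_{K\le L}V_K$ vanishes in $\mathcal P_z$ only on $\mathcal N_z$. Hence

$$\min_{n\in\mathcal N_z}\|v-n\|^2\le C\sum_{K\le L}V_K(v)\qquad(v\in\mathcal P_z).\tag{20}$$

We shall transfer (20) to a small cell. Choose a positive integer $M_0$ such that the dilate $M_0R$ contains an integer point. If $M_0$ divides $M$, the integer points of $MR$ form a translate of a fixed lattice of rank $\dim R$. So every point of $MR$ is within a fixed distance $C_1$ of one of them. Put $C_2=2(C_1+M_0)$, and let $M$ be any multiple of $M_0$ in $[C_2/\rho,2C_2/\rho]$. There are at least $1/\rho$ such multiples.

Choose an integer point $k\in MR$ with $|k-Mz|\le C_1$. Then $z'=k/M$ lies in $R\cap B(z,\rho/2)$. It also lies in $\overline G$, since the hyperplane of a face of $G$ either misses $B(z,\rho)$ or contains $R$. Therefore $A=(k+G)/(M+1)$ is a cell contained in $U$.

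The map $x\mapsto(k+x)/(M+1)$ is a homothety with center $z'\in R$, so it carries each cone onto itself. Thus $v\mapsto v^A$ is an injective linear map of $\mathcal P_z$ into itself. It maps $\mathcal N_z$ into $\mathcal N_z$, and hence onto $\mathcal N_z$. Applying (20) to $p^A$ and rescaling, we find $n\in\mathcal N_z$ with

$$\|p-n\|_A^2\le C\sum_{K\le L}V_{K(M+1)}(p,A).$$

By the same homothety, each cone that meets $G$ meets $A$ in a set containing a cube of side $c\rho$. Since $p-n$ is a polynomial of bounded degree on each cone, $\|p-n\|_U\le C\|p-n\|_A$. Combining these facts with (19), we have

$$e_{\mathcal N}(f,U)^2\le CW(U,\rho)+C\sum_{K\le L}V_{K(M+1)}(f,U).$$

Finally, average over $M$. The integers $K(M+1)$ lie in $[1/\rho,C/\rho]$, and each arises at most $L$ times. So the average of the last sum is at most $CW(U,\rho)$. ∎

*Proof of Theorem 3.* By Lemma 3, a member of $\mathcal N$ is locally a polynomial of $\Pi$ in each chamber. This gives (a).

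A $K$-cell $A$ lies in $G(x,1/K)$ for every $x\in A$, and $K^{-s}\tau(f^A)\le Ce_{\mathcal N}(f,A)^2$. Hence $V_K(f)\le C\omega(f,1/K)^2$, which is one half of (b).

For the other half we enclose every small cube in a conical one. Since $\mathcal A$ is finite, there is a $C_0\geq1$ such that, for all sufficiently small $t$ and all $x\in G$, the hyperplanes meeting $B(x,t)$ have a common point within $C_0t$ of $x$. Let $h$ be small, and put $t_k=(2C_0+1)^kh$. For some $k\le\#\mathcal A$, the cubes $B(x,t_k)$ and $B(x,t_{k+1})$ meet the same hyperplanes. Let $z$ be a common point of these within $C_0t_k$ of $x$, and let $\rho=(C_0+1)t_k$. Then

$$B(x,h)\subset B(z,\rho)\subset B(x,t_{k+1}),$$

so $B(z,\rho)$ is conical. Moreover $\rho\le C_3h$ for a fixed $C_3$. Lemma 5 gives $e_{\mathcal N}(f,G(x,h))^2\le CW(G(x,2C_3h),C_3h)$. When we integrate over $x$, each cell is counted on a set of measure $O(h^s)$. Thus, for small $h$,

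$$\omega(f,h)^2\le C\sum_{K\ge c/h}(Kh)^\beta\,\frac{V_K(f)}K .\tag{21}$$

Taking $\beta=\alpha$ completes the proof of (b).

For (c), repeated use of Poincaré's inequality in each cell gives $K^rV_K(g)^{1/2}\le C|g|_r$. If $g\in C^\infty(\overline G)$, Taylor's theorem shows that $K^{2r}V_K(g)$ differs by $o(1)$ from a Riemann sum for $d(g)^2$, as in [2] and [3]. The limit extends to $H^r(G)$ by density, and adding a member of $\mathcal N$ does not change $V_K$.

Conversely, suppose that (6) holds with $\alpha=r$. Let $\Omega$ be a chamber, or $G$ itself if $\mathcal N=\Pi$. The $r$th difference with step $t$, taken within $\Omega$, annihilates $\mathcal N$. Applied to $f$, its norm over the admissible base points in $G(x,|t|)$ is therefore at most $2^re_{\mathcal N}(f,G(x,(r+1)|t|))$. Squaring and integrating over $x$, we see that its norm over all admissible base points is at most $C\omega(f,(r+1)|t|)=O(|t|^r)$. By weak compactness, all directional derivatives of order $r$ lie in $L^2(\Omega)$. They span the derivatives of order $r$, and $\Omega$ is convex, so $f\in H^r(\Omega)$. ∎

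For the estimate of [1], $\mathcal N$ consists of the constants. That estimate therefore has $\sigma_N(f)=O(N^{-1/2-1/s})$ exactly when $f\in H^1(G)$.

**4. The Exceptional Integrands.** We return to $J_2$, so that $r=2$ and $\Pi$ consists of the affine functions.

LEMMA 6. *For $J_2$, the space $\mathcal N$ is spanned by the affine functions and the $s^2$ functions $\chi_S$.*

*Proof.* We saw in Section 2 that these functions belong to $\mathcal N$. Let $p\in\mathcal N$. By Theorem 3(a), $p$ is affine on each chamber. Let $S\in\mathcal A$ meet $G$. The other hyperplanes cut $S\cap G$ into relatively open convex pieces, which we call *walls*. For a wall $F$, let $[p]_F$ be the affine function representing $p$ on the positive side of $F$, minus the one on the negative side.

Suppose that $x\in F$ lies in a cell $A$, and let $x'=2c_A-x$. Since $p(y)+p(2c_A-y)$ is almost everywhere constant on $A$, we have two rules.

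(A) If $x'$ lies on no hyperplane of $\mathcal A$, then $[p]_F=0$.

(B) If $x'$ lies in a wall $F'$ of $S$, then $[p]_F(y)=[p]_{F'}(2c_A-y)$ for all $y$.

Let $K$ be a large prime, and use the notation of (10). The points of $K^{-1}(\mathbb Z+\frac12)^s$ that give a prescribed value $\xi\in\mathbb Z+\mu/2-Kb$ form a translate of $K^{-1}\{k\in\mathbb Z^s:m\cdot k=0\}$. If $|\xi|<\mu/2$, there is consequently a cell with $\xi_A=\xi$ within $O(1/K)$ of any given point of $F$. That cell meets $F$ and no hyperplane of $\mathcal A$ other than $S$.

If $S$ is not a mirror, we can choose $0<|\xi|<\mu/2$. This is clear for $\mu\ge3$. For $\mu=2$ it holds because $Kb\notin\mathbb Z$, and for $\mu=1$ because $2Kb\notin\mathbb Z$. Then $c_A\notin S$, so $x'\notin S$, and (A) gives $[p]_F=0$.

If $S$ is a mirror, we can choose $\xi=0$, since $K$ is odd. By (B) with $F'=F$, the affine function $[p]_F$ is even about $c_A$, and so is constant.

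Next let $F$ and $F'$ be walls of the mirror $S$ with a common face of dimension $s-2$, spanning a flat $R$. Near a generic point of that face, $S\setminus R$ consists of $F$ and $F'$ only. A coordinate that is constant on $R$ has a fixed rational value in $(0,1)$. So for a large prime $K$ the flat $R$ lies in no grid hyperplane, and some cell $A$ near that point meets $R$. Its center lies on $S$, say in $\overline{F'}$. Then $x'\in F'$ for $x\in F\cap A$, and (B) gives $[p]_F=[p]_{F'}$.

Any two walls of $S$ are joined by a chain of such pairs, so the jump has a single constant value $2a_S$ along each mirror $S$. The function $p-\sum a_S\chi_S$ is then represented by the same affine function on both sides of every wall, and is therefore affine. ∎

*Proof of necessity in Theorems 1 and 2.* Assume (6) with $0<\alpha\le2$. By Theorem 3(b), $\omega(f,h)\le Ch^\alpha$. This holds for all $h>0$, since $\omega$ is bounded. Constants may now depend on $f$.

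For $p\in\mathcal N$, let $a_S(p)$ be the coefficient of $\chi_S$. The mirrors cut $G$ into convex pieces. If $\Omega$ is one of them, $y\in G\cap\overline\Omega$ and $h\le1$, then $(1-h)y+h\Omega\subset\Omega\cap B(y,h)$. So the affine function representing $p$ on $\Omega$ satisfies

$$|p(y)|+h|\nabla p|\le Ch^{-s/2}\|p\|_{G(y,h)} .\tag{22}$$

If $y$ lies on $S$ and on no other mirror, comparison of the two sides shows that $|a_S(p)|$ obeys the same bound.

For $j\ge0$ and $h=2^{-j}$, let $\nu=(x,j)$ run over the grid points $x\in h\mathbb Z^s\cap\overline G$; we say that $\nu$ has level $j$. Put $U_\nu=G(x,h)$. At each level take a smooth partition of unity $\{\phi_\nu\}$ on $G$, with $\phi_\nu$ compactly supported in $B(x,h)$ and with derivatives of order $k\leq2$ bounded by $Ch^{-k}$. Let $p_\nu\in\mathcal N$ be a best approximation to $f$ on $G(x,3h)$, with error $e_\nu$.

Call $\nu'$ a *neighbor* of $\nu$ if it has level $j$ or $j+1$ and $U_{\nu'}$ meets $U_\nu$. Let $\bar e_\nu$ be the sum of $e_{\nu'}$ over the neighbors of $\nu$. At level $j$ we have $\sum e_\nu^2\le C\omega(f,4h)^2$, and so $\sum\bar e_\nu^2\le Ch^{2\alpha}$.

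If $y\in U=U_\nu\cap U_{\nu'}$, then $G(y,h)$ lies in both domains of approximation. By (22), on $U$ we can write

$$p_{\nu'}-p_\nu=\ell+\sum_{S\text{ meets }U}b_S\chi_S,\qquad|\ell|+h|\nabla\ell|+\sum_{S\text{ meets }U}|b_S|\le Ch^{-s/2}\bar e_\nu,\tag{23}$$

where $\ell$ is affine and $b_S=a_S(p_{\nu'})-a_S(p_\nu)$.

Suppose first that $\alpha<3/2$. The functions $f_j=\sum\phi_\nu p_\nu$, summed over level $j$, converge to $f$ in $L^2$. Summing over $\nu$ of level $j$ and $\nu'$ of level $j+1$, and using (23), we get

$$f_{j+1}-f_j=\sum_{\nu,\nu'}\phi_\nu\phi_{\nu'}(p_{\nu'}-p_\nu)=u_j+\sum_Su_{S,j}\chi_S ,$$

where $u_j$ and the $u_{S,j}$ satisfy the bounds in (9). Also $f_0$ is a combination of $1$ and the $\chi_S$ with smooth coefficients. Summation over $j$ gives (8).

Now suppose that $3/2<\alpha\le2$. Fix a mirror $S$, and give $\Gamma=S\cap G$ its $(s-1)$-dimensional measure, which is a unit mass if $s=1$. Put $v_j=\sum\phi_\nu a_S(p_\nu)$, summed over level $j$. By (23),

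$$|v_j-a_S(p_\nu)|+|v_{j+1}-a_S(p_\nu)|+h|\nabla v_j|\le Ch^{-s/2}\bar e_\nu\qquad\text{on }\Gamma\cap U_\nu .\tag{24}$$

Hence $\|v_{j+1}-v_j\|_\Gamma\le Ch^{\alpha-1/2}$ and $\|\nabla v_j\|_\Gamma\le Ch^{\alpha-3/2}\to0$. So $v_j$ converges in $L^2(\Gamma)$ to a constant $a_S$, and $\|v_j-a_S\|_\Gamma\le Ch^{\alpha-1/2}$.

If $S$ meets $U_\nu$, then $\Gamma\cap U_\nu$ has measure at least $ch^{s-1}$, because only finitely many configurations occur after magnification by $1/h$. Using (24) again, we find at level $j$

$$\sum_{\nu:\ S\text{ meets }U_\nu}h^s|a_S(p_\nu)-a_S|^2\le Ch\|v_j-a_S\|_\Gamma^2+C\sum_\nu\bar e_\nu^2\le Ch^{2\alpha}.$$

Put $g=f-\sum_Sa_S\chi_S$. On $U_\nu$ the function $g$ differs from an affine function by

$$(f-p_\nu)+\sum_{S\text{ meets }U_\nu}(a_S(p_\nu)-a_S)\chi_S .$$

Therefore $\sum_\nu e(g,U_\nu)^2\le Ch^{2\alpha}$. If $h/4\le|t|<h/2$, any three points $x-t$, $x$, $x+t$ of $G$ lie in a single $U_\nu$. So the second difference of $g$ has norm $O(|t|^\alpha)$, that is, $g\in\Lambda^\alpha$. This proves Theorem 2, and the case $\alpha=2$ gives (4). The last assertion of Theorem 1 follows from (7), since $d_2(g)=0$ only for affine $g$. ∎

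**5. Automatic Error Estimation.** Haber [2] estimates the error by running the formula twice in every cell. For a regular formula, with all the copies $Q_A$ and $Q_A'$ independent, his quantities are

$$J'=\frac1{2N}\sum_A\big(Q_A(f^A)+Q'_A(f^A)\big),\qquad D=\frac1{2N}\Big(\sum_A\big(Q_A(f^A)-Q'_A(f^A)\big)^2\Big)^{1/2}.$$

He takes approximate normality as an assumption. Chopin and Gerber [5] prove it, for a version of their estimators and $C^r$ integrands, by Lindeberg's theorem. Combined with a density argument, the same reasoning covers the class in Theorem 1.

THEOREM 4. *Let $Q$ be a regular formula of order $r$. Suppose that $f-g\in\mathcal N$, $g\in H^r(G)$ and $d(g)>0$. Then $(J'-I)/D$ converges in distribution to a standard normal variable. For $J_2$ this applies to every $f\in L^2(G)$ outside $\mathcal N$ with $\sigma_N(f)=O(N^{-1/2-2/s})$.*

*Proof.* Put $Z_N=N^{1/2+r/s}(J'-I)$ and $Y_N=N^{1/2+r/s}D$. Almost surely, neither changes when $f$ is replaced by $g$. As functions of $g$, the first is linear and the second is a seminorm, and

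$$\mathbf EZ_N^2=\mathbf EY_N^2=\tfrac12K^{2r}V_K(g)\le C|g|_r^2 .\tag{25}$$

For $g\in C^\infty(\overline G)$, the variable $Z_N$ is a sum of $N$ independent centered terms that are uniformly $O(N^{-1/2})$. So it converges in distribution to a centered normal variable of variance $d(g)^2/2$. Likewise $Y_N^2$ is a sum of $N$ independent terms that are uniformly $O(1/N)$, so $Y_N\to d(g)/\sqrt2$ in probability. By (25), approximation of $g$ in $H^r$ approximates $Z_N$ and $Y_N$ in mean square, uniformly in $N$. Both limits therefore hold for all $g\in H^r(G)$, and Slutsky's theorem gives the result. The assertion about $J_2$ follows from Theorem 1. ∎

**6. Comment.** The converse statements fail along arbitrary subsequences. The indicator function of $\{x^1>1/3\}$ is not of the form (4), yet $J_2$ integrates it exactly whenever $3$ divides $K$.

The effect of a discontinuity depends on where it lies. For general piecewise smooth integrands, Haber's bound is $O(N^{-1/2-1/(2s)})$. By (11), a smoothly varying jump across a mirror costs only $O(N^{-1/2-3/(2s)})$, and a constant jump across a mirror costs nothing.

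At the exponent $\alpha=3/2$, where the two forms of (8) meet, Theorem 3(b) and Lemma 6 still give a necessary and sufficient condition, but I have not reduced it to a decomposition like (8). For general formulas, Theorem 3 leaves the finite-dimensional space $\mathcal N$ to be computed case by case.

&nbsp;

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.
2. S. HABER, "A modified Monte-Carlo quadrature. II," *Math. Comp.*, v. 21, 1967, pp. 388–397.
3. S. HABER, "Stochastic quadrature formulas," *Math. Comp.*, v. 23, 1969, pp. 751–764.
4. J. M. HAMMERSLEY & K. W. MORTON, "A new Monte Carlo technique: antithetic variates," *Proc. Cambridge Philos. Soc.*, v. 52, 1956, pp. 449–475.
5. N. CHOPIN & M. GERBER, "Higher-order Monte Carlo through cubic stratification," *SIAM J. Numer. Anal.*, v. 62, 2024; arXiv:2210.01554.
6. A. B. OWEN, "Local antithetic sampling with scrambled nets," *Ann. Statist.*, v. 36, 2008, pp. 2319–2343.
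7. M. ULLRICH, "A Monte Carlo method for integration of multivariate smooth functions," *SIAM J. Numer. Anal.*, v. 55, 2017; arXiv:1604.06008.
8. R. J. KUNSCH, "Linear Monte Carlo quadrature with optimal confidence intervals," arXiv:2309.09059.
9. H. BRASS, "Umkehrsätze beim Trapezverfahren," *Aequationes Math.*, v. 18, 1978, pp. 338–344.
10. Q. I. RAHMAN & G. SCHMEISSER, "Characterization of the speed of convergence of the trapezoidal rule," *Numer. Math.*, v. 57, 1990, pp. 123–138.
11. YU. A. BRUDNYI, "Spaces defined by means of local approximations," *Trudy Moskov. Mat. Obshch.*, v. 24, 1971, pp. 69–132.
12. J. BOURGAIN, H. BREZIS & P. MIRONESCU, "Another look at Sobolev spaces," in *Optimal Control and Partial Differential Equations*, IOS Press, Amsterdam, 2001, pp. 439–455.
13. H. JOHNEN & K. SCHERER, "On the equivalence of the $K$-functional and moduli of continuity and some applications," in *Constructive Theory of Functions of Several Variables*, Lecture Notes in Math., v. 571, Springer, 1977, pp. 119–140.
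14. B. K. ALPERT, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM J. Math. Anal.*, v. 24, 1993, pp. 246–262.
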